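# Tight Iteration Complexity of Alternate Optimization for $\ell_1-\ell_q$ Sparse Multiple Kernel Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a few kernels that are shared by several tasks is commonly formulated with an $\ell_1-\ell_q$ mixed-norm penalty. The problem can be solved by alternating single-task trainings with a closed-form update of the kernel weights, an algorithm whose available guarantee is only asymptotic. We determine its worst-case iteration complexity. Consider $T$ tasks, $M$ kernels, $1<q\le2$ and any convex losses, and suppose that the Gram matrices of each task are within a factor $\kappa$ of one another. Such a $\kappa$ exists whenever they are positive definite. We prove that the unmodified algorithm converges to a global minimizer. From uniform weights, it reaches relative accuracy $\epsilon$ in $O((\log M+\log\log T)/\epsilon)$ iterations, with a constant depending only on $\kappa$ and $q$. The term in $T$ disappears for $q=2$. Explicit Support Vector Machine problems show that the bound is tight simultaneously in $M$, $T$ and $\epsilon$, and that the best constant is $\exp(\kappa^{\Theta(1)})$.**

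***Index Terms*—Multi-task learning, multiple kernel learning, mixed-norm, alternate optimization, iteration complexity**

## I. Introduction

When several related tasks are learned together, it is often useful to make them rely on the same few features or kernels. Argyriou et al. [1] and Obozinski et al. [11] obtain this effect with an $\ell_1-\ell_2$ penalty. Rakotomamonjy et al. [12] extend the approach to multiple kernels and $\ell_1-\ell_q$ penalties. Their algorithm trains one Support Vector Machine (SVM) per task, updates the kernel weights in closed form, and repeats. It has no step size and no smoothing parameter. For a single task, it is the multiple kernel learning (MKL) update of Xu et al. [14] and Kloft et al. [8].

The main theoretical statement of [12], its Proposition 3, is that this algorithm converges to a global minimizer for the Hinge loss and positive definite Gram matrices. No rate is given. Since each iteration costs $T$ trainings, one would like to know how many iterations are needed and how this number grows with the size of the problem.

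The difficulty is that the update is multiplicative. An optimal solution for any subset of the kernels is a fixed point, and the iterates may stay close to such points for a long time. Meanwhile, the weight of a kernel that will be needed later may decrease geometrically.

In this work, we bound the total effect of these delays. For $1<q\le 2$, we obtain a $1/\epsilon$ iteration bound that is logarithmic in the number of kernels and doubly logarithmic in the number of tasks. It does not depend on the sample sizes, the losses or the regularization parameter, and our hypothesis on the Gram matrices is weaker than positive definiteness. We also prove matching lower bounds. The constant in our bound grows very quickly with the dissimilarity of the kernels, and we show that such growth is a property of the algorithm.

Section II describes the problem and reviews related works. The upper bound is developed in Section III and the lower bounds in Section IV. Section V concludes, and the longer proofs are gathered in the appendix.

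## II. Multi-task kernel selection by alternate optimization

In this section, we fix the notation, recall the algorithm and discuss what is known about it.

### A. Framework

Task $t\in\{1,\dots,T\}$ has inputs $x_{1,t},\dots,x_{n_t,t}$. We are given $M$ Reproducing Kernel Hilbert Spaces $\mathcal H_k$ with kernels $K_k$, and $K_{k,t}$ is the Gram matrix of $K_k$ on the inputs of task $t$. For $f=\{f_{t,k}\in\mathcal H_k\}$, let $z_t(f)\in\mathbb R^{n_t}$ have entries $\sum_kf_{t,k}(x_{i,t})$. We minimize

$$S(f)=\sum_t\Lambda_t(z_t(f))+\Omega(f)^2,\qquad \Omega(f)=\sum_kA_k(f),\qquad A_k(f)=\Big(\sum_t\|f_{t,k}\|_{\mathcal H_k}^q\Big)^{1/q},\tag{1}$$

where $1<q\le2$ and each $\Lambda_t:\mathbb R^{n_t}\to[0,\infty)$ is convex. The SVM with bias used in [12] corresponds to

$$\Lambda_t(z)=\min_b\,C\sum_i\big(1-y_{i,t}(z_i+b)\big)_+ .$$

By the representer theorem, the problem is finite-dimensional and its minimum $S^\star$ is attained. We will see that all minimizers have the same penalty value $\Omega_\star$. Since $\Omega_\star^2\le S^\star$, an error of $\epsilon\,\Omega_\star^2$ is a relative error of at most $\epsilon$.

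Two hypotheses are made throughout.

**(H1)** There is $\kappa\ge1$ such that $K_{k,t}\preceq\kappa K_{l,t}$ for all $k,l,t$.

**(H2)** There is no task $t$ for which $f=0$ minimizes $\Lambda_t(z_t(f))$.

Hypothesis (H1) holds exactly when the Gram matrices of each task have a common range, and in particular when they are positive definite. Hypothesis (H2) only discards tasks with nothing to learn. For the Hinge loss with positive definite Gram matrices, it says that both labels occur in each task.

### B. The algorithm and its known guarantees

Let $s=(2-q)/q$ and

$$R(d,f)=\sum_t\Lambda_t(z_t(f))+\sum_{t,k}\frac{\|f_{t,k}\|^2}{d_{t,k}},\qquad d\ge0,\quad\sum_k\Big(\sum_td_{t,k}^{1/s}\Big)^s\le1 .$$

Here $0/0=0$, and the inner norm is a maximum when $s=0$. By [12, Proposition 1], or by the Cauchy–Schwarz inequality when $q=2$, we have $\min_dR(d,f)=S(f)$. For $f\ne0$, the minimum is attained at

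$$d(f)_{t,k}=\frac{A_k(f)}{\Omega(f)}\Big(\frac{\|f_{t,k}\|}{A_k(f)}\Big)^{2-q},\tag{2}$$

which is understood as $0$ if $A_k(f)=0$. From a feasible $d^1$ with positive entries, the algorithm computes

$$f^v=\arg\min_fR(d^v,f),\qquad d^{v+1}=d(f^v),\qquad v\ge1.\tag{3}$$

The *uniform initialization* is $d^1_{t,k}=M^{-1}T^{-s}$. With $J_v=R(d^v,f^v)$, we have by construction

$$S^\star\le J_{v+1}\le S(f^v)\le J_v.\tag{4}$$

The convergence argument of [12] uses strict convexity of $\Omega^2$. This property fails in general: two identical active kernels give a segment of minimizers. We therefore prove convergence independently. Kloft et al. [8] prove convergence of the single-task update for non-sparse penalties, and Yu [15] does so for closely related multiplicative algorithms in experimental design. These results are also asymptotic.

Iteration bounds are known for modified reweighting schemes. Beck [2] obtains an $O(1/v)$ rate for a smoothed objective, with a constant that depends on the smoothing. Kümmerle et al. [9] prove a linear rate for a smoothed basis pursuit method under the null space property. Straszak and Vishnoi [13] analyze a damped update whose step size shrinks with $\epsilon$. For $\ell_1$ regression with $M$ variables, Ene and Vladu [7] give a thresholded update that needs $O(M^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log M)$ iterations, whatever the conditioning.

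The closest bounds in form are the $O(\log M/v)$ rates of Cohen et al. [4] for the John ellipsoid and of Zhao [16] for a class of logarithmically homogeneous objectives. Multiplicative updates for such objectives are also studied by Chu and Li [3]. Zhao's analysis requires the logarithm of the gradient to be convex, a property we do not have here. Indeed, Proposition 5 below rules out such a rate for (3) with a universal constant. To our knowledge, no iteration bound has been published for (3) itself.

## III. Convergence rate of the $\ell_1-\ell_q$ algorithm

We first write (3) as a multiplicative update on the simplex. We then prove a general result on such updates and show that it applies.

### A. A multiplicative formulation

Let $m=q/(q-1)\ge2$ and $\theta=q-1=1/(m-1)$. For $\alpha=(\alpha_t)_t$ with $\alpha_t\in\mathbb R^{n_t}$, define

$$u_{t,k}(\alpha)=(\alpha_t^{\mathrm T}K_{k,t}\alpha_t)^{1/2},\qquad N_k(\alpha)=\Big(\sum_tu_{t,k}(\alpha)^m\Big)^{1/m},\qquad D(\alpha)=\inf_z\Big\{\sum_t\Lambda_t(z_t)+2\langle\alpha,z\rangle\Big\}.$$

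Hölder's inequality gives

$$\langle\alpha,z(f)\rangle\le\sum_kN_k(\alpha)A_k(f).\tag{5}$$

Write $z^v=z(f^v)$ and $\Omega_v=\Omega(f^v)$. By optimality of $f^v$, there is $\alpha^v$ with $-2\alpha_t^v\in\partial\Lambda_t(z_t^v)$ and $f^v_{t,k}=d^v_{t,k}\sum_i\alpha^v_{i,t}K_k(x_{i,t},\cdot)$. With $u^v=u(\alpha^v)$, it follows that

$$J_v=D(\alpha^v)-Q_v,\qquad Q_v:=\langle\alpha^v,z^v\rangle=\sum_{t,k}d^v_{t,k}(u^v_{t,k})^2.\tag{6}$$

Similarly, let $f^\star$ be a minimizer, $z^\star=z(f^\star)$ and $\Omega_\star=\Omega(f^\star)$. There is $\alpha^\star$ with $-2\alpha_t^\star\in\partial\Lambda_t(z_t^\star)$ and

$$\max_kN_k(\alpha^\star)=\Omega_\star,\qquad\langle\alpha^\star,z^\star\rangle=\Omega_\star^2,\qquad S^\star=D(\alpha^\star)-\Omega_\star^2.\tag{7}$$

From (5) and (7), every $f$ satisfies

$$S(f)\ge S^\star+(\Omega(f)-\Omega_\star)^2.\tag{8}$$

Hence $\Omega_\star$ does not depend on the minimizer.

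Suppose that some $u^v_{t,k}$ vanishes. By (H1), $K_{l,t}\alpha^v_t=0$ for all $l$. Then $z_t^v=0$, and the subgradient inequality gives $\Lambda_t(z_t(f))\ge\Lambda_t(0)$ for all $f$, against (H2). Thus all weights stay positive. The same argument gives $\Omega_\star>0$.

By (2), for $v\ge2$ we can write

$$d^v_{t,k}=\pi_k^v(g^v_{t,k})^{m-2},\qquad\pi_k^{v}=\frac{A_k(f^{v-1})}{\Omega_{v-1}},\qquad g^{v}_{t,k}=\Big(\frac{\|f^{v-1}_{t,k}\|}{A_k(f^{v-1})}\Big)^\theta .$$

The uniform initialization has the same form, with $\pi^1_k=1/M$ and $g^1_{t,k}=T^{-1/m}$. The vector $\pi^v$ is a probability over kernels. For each $k$, $p^v_{t,k}=(g^v_{t,k})^m$ is a probability over tasks. Set

$$\rho_k^v=\frac{A_k(f^v)}{\pi_k^v}=\Big(\sum_t\big((g^v_{t,k})^{m-2}u^v_{t,k}\big)^q\Big)^{1/q},\qquad\xi^v_{t,k}=\frac{u^v_{t,k}}{\rho_k^vg^v_{t,k}}.$$

Then $\Omega_v=\sum_k\pi_k^v\rho_k^v$, and the algorithm becomes

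$$\pi_k^{v+1}=\pi_k^v\,\frac{\rho_k^v}{\Omega_v},\qquad g^{v+1}_{t,k}=g^v_{t,k}(\xi^v_{t,k})^\theta,\qquad p^{v+1}_{t,k}=p^v_{t,k}(\xi^v_{t,k})^q.\tag{9}$$

### B. A rate for monotone multiplicative updates

For vectors indexed by kernels, $\|\cdot\|$ is the maximum norm and scalar functions act componentwise. We write $\mathbb E_v$ and $\mathbb E_\star$ for averages over $k$ under $\pi^v$ and $\pi^\star$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Define

$$r^v=\log(\pi^{v+1}/\pi^v),\qquad\phi(r)=(e^{2r}-1)/2.$$

*Proposition 1:* Let $(\pi^v)_{v\ge v_0}$ be any sequence of positive probability vectors, and let $\pi^\star$ be a probability vector. Let $\varepsilon_v\ge0$ be non-increasing and put $\delta_v=\varepsilon_v-\varepsilon_{v+1}$. Suppose that, for an integer $L\ge2$ and all $v\ge a\ge v_0$,

- (a) $e^{2\|r^v\|}\le L$ and $\varepsilon_v\le L$;
- (b) $\mathbb E_v[(r^v)^2]\le L\delta_v$ and $\|r^{v+1}-r^v\|^2\le L\delta_v$;
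- (c) $\|r^v-r^a\|^2/L\le\mathbb E_a\phi(r^v)+L(\varepsilon_a-\varepsilon_{v+1})$;
- (d) $\varepsilon_v/L\le\mathbb E_\star\phi(r^v)+L\delta_v$;
- (e) $(r_k^v)^2\le L\varepsilon_v$ whenever $\pi_k^\star>0$.

Then $\mathrm{KL}(\pi^\star\|\pi^v)$ converges and, for an absolute constant $c_0$,

$$\sum_{v\ge v_0}\varepsilon_v\le\exp(L^{c_0})\big(1+\mathrm{KL}(\pi^\star\|\pi^{v_0})\big).$$

*Proof:* See Appendix A. ∎

The use of $\mathrm{KL}(\pi^\star\|\pi^v)$ as a potential is classical [6], [13]. One step lowers it by $\mathbb E_\star r^v$, whereas (d) bounds the error in terms of the larger quantity $\mathbb E_\star\phi(r^v)$. The potential may therefore increase, and the usual telescoping argument fails.

The new ingredient is a bound on the drift of $r^v$. On a time interval of any length, we show that the mean square drift is controlled by the decrease of $\varepsilon_v$ on that interval. A long period of slow progress can then be treated as a single step, which multiplies the potential by a controlled factor. The product of these factors converges.

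### C. Global convergence and iteration bound

Let $\ell_T$ be the number of integers $i\ge1$ such that $(2-q)^i\log T>1$. It is zero if $q=2$ or $T\le2$. Otherwise, it is within $1$ of $\log\log T/\log\frac1{2-q}$.

*Proposition 2:* There is an integer $L$ with $2\le L\le(2\kappa)^{c}$, where $c$ depends only on $q$, for which the following holds. For any positive initialization of (3), there are $v_0$ and a non-increasing sequence $\varepsilon_v\ge(J_v-S^\star)/\Omega_\star^2$ that satisfy (a)–(e) with $\pi_k^\star=A_k(f^\star)/\Omega_\star$, for every minimizer $f^\star$. For the uniform initialization, one can take $v_0=\ell_T+2$, and $\|r^v\|\le\log L$ for all $v\ge1$.

*Proof:* See Appendix B. ∎

We can now state our main result.

*Proposition 3:* Let $1<q\le2$ and assume (H1) and (H2).

(i) For any feasible $d^1$ with positive entries, the whole sequence $(d^v,f^v)$ converges to a global minimizer of $R$, and $S(f^v)-S^\star=o(1/v)$.

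(ii) There is $c_q$, depending only on $q$, such that for the uniform initialization and all $0<\epsilon\le1$,

$$v\ \ge\ \exp\big((2\kappa)^{c_q}\big)\,\frac{1+\log M+\ell_T}{\epsilon}\qquad\Longrightarrow\qquad S(f^v)-S^\star\le\epsilon\,\Omega_\star^2 .$$

*Proof:* By Propositions 1 and 2 and by (4), the errors $S(f^v)-S^\star$ are summable and non-increasing. They are therefore $o(1/v)$.

The sequence $f^v$ is bounded in a finite-dimensional space, and its cluster points are minimizers. Apply the two propositions to one cluster point $f^\star$. The sequence $\mathrm{KL}(\pi^\star\|\pi^v)$ converges and has a subsequence tending to zero, so $\pi^v\to\pi^\star$. All cluster points thus have the same values $A_k$. Since $q>1$, each $A_k$ is a strictly convex norm of $(f_{t,k})_t$. The midpoint of two distinct cluster points would then have objective value below $S^\star$. Hence $f^v\to f^\star$. The map (2) is continuous at $f^\star\ne0$, so $d^v\to d(f^\star)$. This proves (i).

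For the uniform initialization, $\mathrm{KL}(\pi^\star\|\pi^{v_0})\le\log M+v_0\log L$. For $v\ge v_0$, monotonicity gives

$$(v-v_0+1)\big(S(f^v)-S^\star\big)\le\Omega_\star^2\exp(L^{c_0})(1+\log M+v_0\log L).$$

Since $v_0=\ell_T+2$, this proves (ii). ∎

For $T=1$, neither (1) nor (3) depends on $q$, so Proposition 3 covers the usual $\ell_1$ MKL update. For $q=1$, the problem with an unsquared penalty splits into $T$ single-task problems, as noted in [12], and these can be solved separately with this guarantee. We do not analyze the joint iteration with $q=1$ and $T\ge2$, which the statement of [12] also includes.

## IV. Worst-case examples

We now show that Proposition 3(ii) cannot be substantially improved. Both examples use the Hinge loss with bias, positive definite Gram matrices and the uniform initialization.

### A. Dependence on the accuracy and on the numbers of kernels and tasks

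*Proposition 4:* For each $1<q\le2$, there is $c>0$ with the following property. For all $M\ge3$, $T\ge1$ and $0<\epsilon\le c$, some problem satisfying (H1) with $\kappa=4$ and (H2) has

$$S(f^v)-S^\star>\epsilon\,\Omega_\star^2\qquad\text{for all }v\le c\,(1+\log M+\ell_T)/\epsilon .$$

*Proof:* See Appendix C. ∎

For fixed $q$ and $\kappa\ge4$, the worst-case number of iterations is therefore $\Theta((\log M+\ell_T)/\epsilon)$. In the example, the weights across tasks take about $\ell_T$ iterations to adapt. During each of these, the best kernel loses a constant factor of its weight, which takes order $1/\epsilon$ iterations to recover.

### B. Dependence on the dissimilarity of the kernels

*Proposition 5:* For all sufficiently large $\kappa$, all $M\ge\kappa^5$ and all $0<\epsilon\le1/15$, some single-task problem satisfying (H1) and (H2) has

$$S(f^v)-S^\star>\epsilon\,S^\star\ge\epsilon\,\Omega_\star^2\qquad\text{for all }v\le\exp(\kappa^{1/4})\,\frac{\log M}{\epsilon}.$$

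*Proof:* See Appendix D. ∎

The construction adapts the chain used in Nesterov's lower bounds for first-order methods [10]. Each kernel becomes useful only after the previous one has gained weight, and its own weight decays while it waits. The waiting times then grow geometrically along the chain. Together, Propositions 3 and 5 show that the best constant in the iteration bound is $\exp(\kappa^{\Theta(1)})$.

## V. Conclusion

We have replaced the asymptotic guarantee for the $\ell_1-\ell_q$ alternate optimization algorithm by a worst-case iteration bound that holds for all convex losses. For $1<q\le2$, the bound is tight in the accuracy, the number of kernels and the number of tasks. The algorithm thus scales very well with the size of the problem, but it can be extremely slow when the kernels are very dissimilar.

Two questions remain. We have not determined the exact power of $\kappa$ in the exponent. Our constants also deteriorate as $q\to1$, and it would be interesting to obtain a bound that is uniform up to the joint iteration with $q=1$.

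## VI. Appendix

### A. Rate of monotone multiplicative updates

For an interval of integers $I=[a,b)$ with $v_0\le a<b$, define

$$\eta(I)=\varepsilon_a-\varepsilon_b,\qquad V(I)=\sum_{v\in I}\|r^v-r^a\|^2,\qquad\bar r_I=\frac1{|I|}\sum_{v\in I}r^v=\frac1{|I|}\log\frac{\pi^b}{\pi^a}.$$

For each $k$, we have $\sum_{v\in I}(r_k^v-\bar r_{I,k})^2\le V(I)$. By (a), all $r_k^v$ lie in an interval around $0$ on which $\phi''\le2L$. In particular, $\phi(r_k^v)\le r_k^v+L(r_k^v)^2$.

*1) Drift bound:* Set

$$P=8L^2,\qquad B_0=64P^2L^2,\qquad\beta=\frac1{32PL},\qquad\eta_0=\frac{\beta^2}{40B_0P},\qquad B=\frac L{\eta_0}\ge B_0 .$$

We claim that every interval satisfies

$$V(I)\le B\,|I|\,\eta(I).\tag{10}$$

If $\eta(I)>\eta_0$, this follows from $\|r^v-r^a\|^2\le(\log L)^2\le L$. For $\eta=\eta(I)\le\eta_0$, we prove $V(I)\le B_0n\eta$ by induction on $n=|I|$.

By (b) and Cauchy–Schwarz, $\|r^v-r^a\|^2\le nL\eta$ on $I$. This settles the case $n\le64P^2L$.

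Let $n>64P^2L$. The induction hypothesis on $I'=[a,b-1)$ and (b) give the preliminary bound

$$V(I)\le3V(I')+2L\eta\le5B_0n\eta .$$

Split $I$ into $P$ consecutive intervals $I_j$ of lengths $n_j\in[n/(2P),2n/P]$, and write $\bar r_j=\bar r_{I_j}$. By convexity,

$$\|\bar r_j-r^a\|^2\le V(I)/n_j\le10B_0P\eta_0=\beta^2/4.\tag{11}$$

Put

$$\Sigma=\sum_{v\in I}\mathbb E_a[(r^v)^2],\qquad H=\max_{a\le i\le b}\mathrm{KL}(\pi^a\|\pi^i).$$

For $a<i\le b$, summing (c) over $v\in[a,i)$ gives $V([a,i))/L+\mathrm{KL}(\pi^a\|\pi^i)\le L(\Sigma+n\eta)$. Hence

$$H\le L(\Sigma+n\eta),\qquad V(I)\le L^2(\Sigma+n\eta).\tag{12}$$

We now bound $\Sigma$. The function $\omega(y)=y^2/(1+|y|)$ is even and convex, and $\omega(2y)\le4\omega(y)$. Thus $\omega(y-y')\le2\omega(y)+2\omega(y')$. It also satisfies $\omega(y)\le2(e^y-1-y)$. For $y\le0$, this follows from $e^y\ge(2+y)/(2-y)$, and for $y\ge0$ it is immediate. Therefore $\mathbb E_a\omega(\log(\pi^i/\pi^a))\le2H$ for $a\le i\le b$, and

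$$\mathbb E_a\,\omega(n_j\bar r_j)\le8H.$$

If $|\bar r_{j,k}|\le\beta$, then, since $1/n_j\le\beta$,

$$n_j\bar r_{j,k}^2=(1/n_j+|\bar r_{j,k}|)\,\omega(n_j\bar r_{j,k})\le2\beta\,\omega(n_j\bar r_{j,k}).$$

If $|\bar r_{j,k}|>\beta$, then (11) gives $|\bar r_{j,k}|\le2|r_k^a|$. Using (b), we obtain $n_j\mathbb E_a[\bar r_j^2]\le16\beta H+4n_jL\eta$.

The induction hypothesis and the additivity of $\eta(\cdot)$ give $\sum_jV(I_j)\le2B_0n\eta/P$. Consequently,

$$\Sigma\le\sum_j\big(V(I_j)+n_j\mathbb E_a[\bar r_j^2]\big)\le\Big(\frac{2B_0}P+4L\Big)n\eta+\frac H{2L}.$$

By (12), this implies $\Sigma+n\eta\le(4B_0/P+10L)n\eta$. Then $V(I)\le(B_0/2+10L^3)n\eta\le B_0n\eta$, which proves (10).

*2) Intervals of slow progress:* Let $\lambda=1/(4L^2B)$. Call $I=[a,b)$ *calm* if $|I|=1$ or $\eta(I)\le\lambda\varepsilon_a$. In the first case $V(I)=0$. In the second, $\varepsilon_v\ge\varepsilon_a/2$ on $I$. By (10), both cases give

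$$LV(I)\le\frac1{2L}\sum_{v\in I}\varepsilon_v .$$

Taylor's formula at the mean gives $\sum_{v\in I}\phi(r_k^v)\le|I|\phi(\bar r_{I,k})+LV(I)$. Summing (d) over a calm interval thus yields

$$\frac1{2L}\sum_{v\in I}\varepsilon_v\le|I|\,\mathbb E_\star\phi(\bar r_I)+L\varepsilon_a.\tag{13}$$

Let $\zeta=\sqrt{L\varepsilon_a}$. By (e), $|\bar r_{I,k}|\le\zeta$ on the support of $\pi^\star$. For $|y|\le\zeta$, the mean value theorem gives

$$\phi(y)\le e^{-2\zeta}y+(e^{2\zeta}-e^{-2\zeta})y_+ .$$

Let $U_v=1+\mathrm{KL}(\pi^\star\|\pi^v)$. Then $|I|\,\mathbb E_\star\bar r_I=U_a-U_b$ and, by Jensen's inequality,

$$|I|\,\mathbb E_\star(\bar r_I)_+=\mathrm{KL}(\pi^\star\|\pi^a)+\mathbb E_\star\log\frac{\max(\pi^a,\pi^b)}{\pi^\star}\le\mathrm{KL}(\pi^\star\|\pi^a)+\log2\le U_a .$$

The right side of (13) is therefore at most $e^{2\zeta}U_a-e^{-2\zeta}U_b+L\varepsilon_a$. Since $U_a\ge1$ and $\varepsilon_a\le L$,

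$$U_b+\frac1{2L}\sum_{v\in I}\varepsilon_v\le e^{4\zeta}(U_a+L\varepsilon_a)\le\exp(5L^2\sqrt{\varepsilon_a})\,U_a .$$

Hence $W_v=U_v+\frac1{2L}\sum_{v_0\le i<v}\varepsilon_i$ satisfies $W_b\le\exp(5L^2\sqrt{\varepsilon_a})W_a$ on every calm interval.

*3) Summation:* Fix $b>v_0$ and set $a_0=v_0$. While $a_j<b$, let $a_{j+1}$ be the first $v\in(a_j,b]$ with $\varepsilon_v<(1-\lambda)\varepsilon_{a_j}$, or $b$ if there is none. Each $[a_j,a_{j+1})$ is a union of at most two calm intervals, namely its last point and the rest. Moreover, $\varepsilon_{a_j}\le L(1-\lambda)^j$ whenever $a_j<b$. Thus

$$W_b\le U_{v_0}\exp\Big(10L^{5/2}\sum_{j\ge0}(1-\lambda)^{j/2}\Big)\le U_{v_0}\exp(20L^{5/2}/\lambda).$$

Since $1/\lambda$ is bounded by a fixed power of $L$, letting $b\to\infty$ gives the bound on $\sum_v\varepsilon_v$.

Finally, (d) and (e) give $U_{v+1}-U_v=-\mathbb E_\star r^v\le(L+L^2)\varepsilon_v$. A non-negative sequence whose increases are summable converges. This proves Proposition 1. ∎

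### B. Descent and stability properties of the algorithm

We write $X\lesssim Y$, or $X=O(Y)$, if $|X|\le(2\kappa)^cY$ with $c$ depending only on $q$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Replacing $\Lambda_t(z)$ by $\Omega_\star^{-2}\Lambda_t(\Omega_\star z)$ rescales $f^v$ and leaves $d^v$ unchanged, so we assume $\Omega_\star=1$.

*1) A priori bounds:* We use a contraction in logarithmic coordinates, in the spirit of Cohen and Peng [5]. Let $o_v$ be the largest, over $k$ and $l$, of the oscillation in $t$ (maximum minus minimum) of $\log(g^v_{t,k}/g^v_{t,l})$. By (9) and (H1),

$$o_{v+1}\le(1-\theta)o_v+\theta\log\kappa .$$

Thus $o_v\le\log(2\kappa)$ from some index $v_1$ on, and $v_1=1$ for the uniform initialization. The vectors $g^v_{\cdot,k}$ all have unit $\ell_m$ norm, so for $v\ge v_1$,

$$g^v_{t,k}\le2\kappa\,g^v_{t,l},\qquad\rho_k^v\asymp\Omega_v,\qquad e^{\|r^v\|}\lesssim1.\tag{14}$$

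We next bound $\Xi_v=\max_{t,k}\xi^v_{t,k}$, which is at least $1$ by (9). Fix $t$, $k$ and $v\ge v_1$. We drop these indices, mark iteration $v+1$ by a prime, and put $w=g^{m-2}$.

By (14) and (H1), the matrix $K=\sum_ld^v_{t,l}K_{l,t}$ satisfies $K\asymp wK_{k,t}$ as a quadratic form. Also $z_t=K\alpha_t$. Monotonicity of $\partial\Lambda_t$ gives $\langle\alpha_t'-\alpha_t,K'\alpha_t'-K\alpha_t\rangle\le0$. By Cauchy–Schwarz,

$$w'u'^2+wu^2\lesssim(w+w')uu'.$$

From (9), $w'/w=\xi^{1-\theta}$ and $w'u'/(wu)=\xi'\rho'/\rho$. Hence

$$\min(1,\xi^{1-\theta})\lesssim\xi'\rho'/\rho\lesssim\max(1,\xi^{1-\theta}).$$

Since $p'=p\,\xi^q$, the tasks with $\xi<1/2$ have $p'$-mass at most $1/2$. The left inequality therefore gives $(\rho'/\rho)^q=\sum_tp'_t(\xi'_t\rho'/\rho)^q\gtrsim1$. The right one then gives $\Xi_{v+1}\lesssim\Xi_v^{1-\theta}$. Iterating,

$$\Xi_v\lesssim\Xi_{v_1}^{(1-\theta)^{v-v_1}}.$$

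So $\Xi_v\lesssim1$ from some index $v_0$ on. For the uniform initialization, (9) gives $\Xi_1\le T$, and $v_0=\ell_T+2$ works. From now on, all iteration indices are at least $v_0$.

Let $Z_k^v=\sum_tp^v_{t,k}(\xi^v_{t,k})^m$, so that $N_k(\alpha^v)=\rho_k^v(Z_k^v)^{1/m}$. Since $\sum_tp\,\xi^q=1$, we have $1\le Z_k^v\lesssim1$. Monotonicity of the subdifferentials, (5) and (7) give

$$\Omega_v^2+1\le Q_v+\langle\alpha^\star,z^\star\rangle\le\langle\alpha^v,z^\star\rangle+\langle\alpha^\star,z^v\rangle\lesssim\Omega_v .$$

In summary,

$$\xi^v_{t,k}\lesssim1,\qquad\Omega_v\asymp\rho_k^v\asymp N_k(\alpha^v)\asymp N_k(\alpha^\star)\asymp1.\tag{15}$$

*2) Stability of the dual variables:* Define

$$G_a(\alpha)=J_a-D(\alpha)+\mathbb E_a[N(\alpha)^2],\qquad h_l(\alpha)=\big(u_{t,l}(\alpha)^{m/2}\big)_t\in\mathbb R^T .$$

We claim that, for $\alpha=\alpha^\star$ or any $\alpha=\alpha^v$,

$$\max_l\|h_l(\alpha)-h_l(\alpha^a)\|_2^2\lesssim G_a(\alpha),\qquad\|N(\alpha)-N(\alpha^a)\|^2\lesssim G_a(\alpha).\tag{16}$$

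Taking $z=z^a$ in the definition of $D$ and expanding the square gives

$$D(\alpha)\le J_a+\sum_{t,k}d^a_{t,k}\big(u_{t,k}(\alpha)^2-u_{t,k}(\alpha-\alpha^a)^2\big).$$

Write $g=g^a_{t,k}$, $\hat g=u_{t,k}(\alpha)/N_k(\alpha)$ and $\tilde u=u_{t,k}(\alpha-\alpha^a)$. By Young's inequality,

$$Y=\tfrac2m\hat g^m+\big(1-\tfrac2m\big)g^m-g^{m-2}\hat g^2\ge0 .$$

Since $\sum_tg^m=\sum_t\hat g^m=1$, we get

$$G_a(\alpha)\ge\sum_k\pi_k^a\sum_t\big(g^{m-2}\tilde u^2+N_k(\alpha)^2Y\big).$$

Fix $l$ and let $X_t=(h_l(\alpha)_t-h_l(\alpha^a)_t)^2$. For every $k$, (H1) and (15) give

$$u_{t,l}(\alpha)\lesssim\hat g,\qquad u_{t,l}(\alpha^a)\lesssim g,\qquad|u_{t,l}(\alpha)-u_{t,l}(\alpha^a)|\lesssim\tilde u .$$

If $\hat g^{m-2}\le mg^{m-2}$, the mean value theorem gives $X_t\lesssim g^{m-2}\tilde u^2$. Otherwise $\hat g>g$ and $Y\ge\hat g^m/m$, so $X_t\lesssim\hat g^m\lesssim Y$. Summing over $t$ and averaging over $k$ proves the first bound in (16). The second follows from $\|h_l\|_2=N_l^{m/2}$ and (15).

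*3) Descent:* Let $\Delta_v=J_v-J_{v+1}$. By (4) and (6),

$$\Delta_v\ge Q_v-\Omega_v^2=\mathbb E_v[(\rho^v-\Omega_v)^2]+\sum_k\pi_k^v(\rho_k^v)^2\Big(\sum_tp^v_{t,k}(\xi^v_{t,k})^2-1\Big).\tag{17}$$

All terms on the right are non-negative because $q\le2$.

Let $\psi_b(y)=y^b-1-b(y-1)$. We have $\psi_{m/q}''(y)=\frac{m^2}2y^{(m-2)/q}\psi_{2/q}''(y)$, and both functions vanish to first order at $1$. Thus $\psi_{m/q}(y)\lesssim\psi_{2/q}(y)$ for $0<y\lesssim1$. Taking $y=\xi^q$ and averaging under $p$ gives $Z_k^v-1\lesssim\sum_tp\,\xi^2-1$. Hence $\mathbb E_v[N(\alpha^v)^2-(\rho^v)^2]\lesssim\Delta_v$.

Using $e^{r^v}=\rho^v/\Omega_v$ and $\mathbb E_ve^{r^v}=1$, we conclude that

$$\begin{aligned}G_{v+1}(\alpha^v)&\le\mathbb E_{v+1}[N(\alpha^v)^2]-\Omega_v^2\\&=\mathbb E_v\big[e^{r^v}(N(\alpha^v)^2-(\rho^v)^2)\big]+\mathbb E_v\big[(e^{r^v}+2)(\rho^v-\Omega_v)^2\big]\lesssim\Delta_v.\end{aligned}\tag{18}$$

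*4) Adaptation of the task weights:* We need to compare $N_k(\alpha^v)$ with $\rho_k^v$ for every kernel, including those of tiny weight. Define

$$\sigma_k^{v_0}=1,\qquad\sigma_k^{v+1}=(\sigma_k^v)^{1-\theta}(\rho_k^v)^\theta,\qquad\tilde h_k^v=\big((\sigma_k^vg^v_{t,k})^{m/2}\big)_t,\qquad\tau_v=\max_k\|\tilde h_k^v-h_k(\alpha^v)\|_2^2 .$$

By (15), $\sigma_k^v\asymp1$, $\tau_v\lesssim1$, and $h_k(\alpha^v)\le B_1\tilde h_k^v$ componentwise for some $1\le B_1\lesssim1$. By (9), $\tilde h_k^{v+1}=(\tilde h_k^v)^{1-\theta}h_k(\alpha^v)^\theta$.

For scalars $0<h\le B_1\tilde h$, the number $\tilde h^{1-\theta}h^\theta$ lies between $\tilde h$ and $h$. By the mean value theorem, its distance from $\tilde h$ is at least $\nu|h-\tilde h|$, where $\nu=\theta B_1^{\theta-1}\gtrsim1$. With (16) and (18), this gives $\sqrt{\tau_{v+1}}\le(1-\nu)\sqrt{\tau_v}+O(\sqrt{\Delta_v})$. By convexity of the square,

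$$\tau_{v+1}\le(1-\nu)\tau_v+O(\Delta_v),\qquad\text{hence}\qquad\sum_{i\ge v}\tau_i\lesssim\tau_v+J_v-S^\star.\tag{19}$$

Dropping the indices $k$ and $v$, Cauchy–Schwarz and Jensen's inequality give

$$\Big(\sum_tp_t\xi_t^{m/2}\Big)^2\le\Big(\sum_tp_t\xi_t^q\Big)\Big(\sum_tp_t\xi_t^{m-q}\Big)\le Z^{1-\theta}\le Z-\theta(Z-1).$$

The variance of $\xi^{m/2}$ under $p$ is thus at least $\theta(Z-1)$. It follows that

$$\tau_v\ge\rho^m\sum_tp_t\big(\xi_t^{m/2}-(\sigma/\rho)^{m/2}\big)^2\gtrsim Z-1 .$$

Therefore, for every $k$,

$$0\le N_k(\alpha^v)-\rho_k^v\lesssim\tau_v.\tag{20}$$

*5) Conditions (a)–(e):* Set

$$\varepsilon_v=J_v-S^\star+\sum_{i\ge v}\tau_i,\qquad\text{so that}\qquad\delta_v=\Delta_v+\tau_v .$$

By (5) and the definition of $D$,

$$S^\star\ge D(\alpha^v)-2\mathbb E_\star N(\alpha^v)+1\ge D(\alpha^v)-\mathbb E_\star[N(\alpha^v)^2].$$

With (6), $Q_v\ge\Omega_v^2$ and (20), this gives

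$$J_v-S^\star\le2\Omega_v^2\,\mathbb E_\star\phi(r^v)+O(\tau_v).$$

Together with (19), it proves (d) and $\varepsilon_v\lesssim1$. Condition (a) follows by (14).

For (e), note that $G_v(\alpha^\star)\le J_v-S^\star$ by (7). Also, (5) and (7) force $N_k(\alpha^\star)=1$ when $\pi_k^\star>0$. For these $k$, (16) and (20) give $|\rho_k^v-1|\lesssim\sqrt{\varepsilon_v}$. By (8), $|\Omega_v-1|\le\sqrt{\varepsilon_v}$. Since $r^v=\log(\rho^v/\Omega_v)$, (e) follows from (15).

The first part of (b) follows from (17). For the second, (16) and (18)–(20) give $\|\rho^{v+1}-\rho^v\|\lesssim\sqrt{\delta_v}$. Moreover,

$$\Omega_{v+1}-\Omega_v=\mathbb E_{v+1}[\rho^{v+1}-\rho^v]+\mathbb E_v[(\rho^v-\Omega_v)^2]/\Omega_v=O(\sqrt{\delta_v}).$$

These two estimates prove (b).

For (c), let $\eta=\varepsilon_a-\varepsilon_{v+1}\lesssim1$ and $G=G_a(\alpha^v)$. By (6), (17) and (20),

$$G=J_a-J_v-Q_v+\mathbb E_a[N(\alpha^v)^2]=\mathbb E_a[(\rho^v)^2]-\Omega_v^2+O(\eta).\tag{21}$$

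In particular, $G\lesssim1$. By (16) and (20), $\|\rho^v-\rho^a\|\lesssim\sqrt G+\eta$. By (17), $\mathbb E_a[(\rho^a)^2]-\Omega_a^2=O(\eta)$. Subtracting this from (21) gives

$$|\Omega_v^2-\Omega_a^2|\lesssim\|\rho^v-\rho^a\|+G+\eta\lesssim\sqrt G+\eta .$$

Hence $\|r^v-r^a\|^2\lesssim G+\eta$. Since (21) reads $G=2\Omega_v^2\,\mathbb E_a\phi(r^v)+O(\eta)$, condition (c) follows.

Each condition becomes weaker as $L$ grows, so a single integer $L\lesssim1$ serves for all of them and for (14). This proves Proposition 2. ∎

### C. Lower bound in the accuracy and in the numbers of kernels and tasks

Any positive definite matrices can be realized as Gram matrices on disjoint finite input sets, so we only specify the matrices. Let $\gamma=3\epsilon$, with $c$ small enough that $\gamma\le\min(\theta,1/8)$.

Each task has two examples, labeled $+1$ and $-1$, and $C=2$. Thus $\Lambda_t(z)=2(2-z_1+z_2)_+$. Let $K_{k,t}=\frac12w_{t,k}^2I_2$. For $T\ge2$, we take, for $t\ge2$ and $k\ge2$,

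$$w_{1,1}^m=\frac34,\qquad w_{t,1}^m=\frac1{4(T-1)},\qquad w_{1,k}^m=\frac{e^{-m\gamma}}4,\qquad w_{t,k}^m=\frac{3e^{-m\gamma}}{4(T-1)}.$$

For $T=1$, we take $w_{1,1}=1$ and $w_{1,k}=e^{-\gamma}$. Hypothesis (H1) holds with $\kappa=4>3e^{2\gamma}$.

For every feasible $d$, the vectors $\alpha_t=(1,-1)$ satisfy the optimality conditions, since the resulting predictions have $z_1-z_2\le1$. Hence $u^v_{t,k}=w_{t,k}$, $N_1=1$, $N_k=e^{-\gamma}$ for $k\ge2$, and $\min_fR(d,f)=4T-\sum_{t,k}d_{t,k}w_{t,k}^2$. By Hölder's inequality, $S^\star=4T-1$ and

$$J_v-S^\star\ge(1-\pi_1^v)(1-e^{-2\gamma}).\tag{22}$$

Also, (5) gives $S(f)\ge4T-2\Omega(f)+\Omega(f)^2$, so $\Omega_\star=1$.

Let $\lambda_1=0$ and $\lambda_v=1-(2-q)^{v-1}$ for $v\ge2$. Put $\sigma_k^v=(\sum_tw_{t,k}^{m\lambda_v})^{1/m}$. By (9) and induction, $g^v_{t,k}=w_{t,k}^{\lambda_v}/\sigma_k^v$ and $\sigma_k^{v+1}=(\sigma_k^v)^{1-\theta}(\rho_k^v)^\theta$. With $\beta_v=\log(\sigma_1^v/\sigma_2^v)$, we have $\beta_1=0$, and telescoping gives

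$$\log\frac{\pi_1^{v+1}}{\pi_2^{v+1}}=\sum_{i\le v}\beta_i+\frac{\beta_{v+1}}\theta,\qquad\beta_v=\gamma\lambda_v-\frac1m\log\frac{1+3^{\lambda_v}X_v}{3^{\lambda_v}+X_v},$$

where $X_v=\max(1,T-1)^{1-\lambda_v}$.

The last fraction is at least $1$, and it is non-decreasing in each of $3^{\lambda_v}$ and $X_v$. Thus $\beta_v\le\gamma$ for all $v$. For $2\le v\le\ell_T+1$, we have $T\ge3$, $\lambda_v\ge\theta$ and $X_v\ge e^{1/2}$. In that range, $\beta_v\le\gamma-c_1$ for some $c_1>0$ depending only on $q$.

The function $v\mapsto\gamma v-c_1\min(v-1,\ell_T)$ is at most $\max(\gamma,\gamma v-c_1\ell_T)$ once $\gamma\le c_1$, which we may assume. Since $\gamma\le\log(M-1)$ and $\gamma\le\theta$, we obtain

$$\log\frac{\pi_1^{v+1}}{\pi_2^{v+1}}\le1+\log(M-1)\qquad\text{whenever}\quad\gamma v\le\log(M-1)+c_1\ell_T .$$

The kernels $k\ge2$ have equal weights, so $1-\pi_1^{v+1}\ge1/(1+e)>1/4$ for these $v$. By (4) and (22), $S(f^v)-S^\star>\gamma/3=\epsilon$. As $\log(M-1)\ge(1+\log M)/4$ for $M\ge3$, Proposition 4 follows. ∎

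### D. Lower bound in the dissimilarity of the kernels

*1) The matrices:* Let $n$ be the largest multiple of $100$ with $100n^3\le\kappa$. Put $L=6n^3$ and $\gamma=5\epsilon\le1/3$. Let $e_j$ be the basis vectors of $\mathbb R^n$, and set

$$b_j=e_j-e_{j+1},\qquad B_0=I,\qquad B_j=\tfrac18I+Lb_jb_j^{\mathrm T}\quad(1\le j<n).$$

A last matrix $B_n$ is defined below. For a probability vector $\mu$ on $\{0,\dots,n\}$, write

$$B(\mu)=\sum_j\mu_jB_j,\qquad a(\mu)=B(\mu)^{-1}e_1,\qquad F(\mu)=a(\mu)_1=\max_a\{2a_1-a^{\mathrm T}B(\mu)a\}.$$

Let $\mu^\circ$ minimize $F$ subject to $\mu_n=0$, and put $a^\circ=a(\mu^\circ)$ and $F^\circ=F(\mu^\circ)$.

The choice $\mu_j=1/(4n)$ for $1\le j<n$, with the remaining mass on $B_0$, gives $B(\mu)\succeq\frac34I+\frac L{4n}\sum_jb_jb_j^{\mathrm T}$. Since $e_1=\frac1n\mathbf 1+\sum_j(1-j/n)b_j$, it follows that

$$F^\circ\le\frac4{3n}+\frac{4n^2}L=\frac2n .$$

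The matrix $B(\mu^\circ)$ is a weighted path Laplacian plus $\chi I$, where $\chi=\mu_0^\circ+(1-\mu_0^\circ)/8\le1$. Hence $\chi\sum_ia_i^\circ=1$. Inspecting the equation $B(\mu^\circ)a^\circ=e_1$ at the smallest and largest coordinates gives $0\le a_i^\circ\le a_1^\circ\le2/n$. Thus $\chi\ge1/2$, $\mu_0^\circ\ge3/8$ and $\|a^\circ\|_2^2\ge1/n$. The unit vector $\hat a=a^\circ/\|a^\circ\|_2$ therefore has $\hat a_i^2\le4/n$. Define

$$B_n=\frac{1+\gamma}8\big(I+7\hat a\hat a^{\mathrm T}\big).$$

Then $B_n\preceq(1+\gamma)I$ and $B_na^\circ=(1+\gamma)a^\circ$. All the $B_j$ lie between $I/8$ and $(2L+1)I$, and $8(2L+1)\le\kappa$.

*2) The SVM problem:* Let $\Pi$ be the invertible matrix with columns $\mathbf 1/n,\zeta b_1,\dots,\zeta b_{n-1}$, where $\zeta>0$. It satisfies $\Pi^{\mathrm T}\mathbf 1=e_1$. Since $\|a(\mu)\|_2\le8$ and $a(\mu)_1\ge1/(2L+1)$, a small enough $\zeta$ makes $\Pi a(\mu)$ positive for all $\mu$.

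Take $n$ positive and $n$ negative examples. Associate with $B_j$ the block diagonal Gram matrix having two blocks equal to $2\Pi^{-\mathrm T}B_j\Pi^{-1}$. Use $M-n$ copies for $j=0$ and one copy for each $j\ge1$. Hypothesis (H1) holds. Choose $C$ larger than every entry of every $\Pi a(\mu)$.

Let $\mu$ denote the kernel weights, with the copies of $B_0$ merged, and let $a=a(\mu)$. The vector $\alpha=\frac12(\Pi a,-\Pi a)$ produces predictions equal to the labels. Its entries sum to zero and satisfy $0\le2y_i\alpha_i\le C$, so it solves the SVM with zero loss. Hence $J_v=F(\mu^v)$, $S^\star=\min_\mu F(\mu)$, and

$$\frac{\mu_i^{v+1}}{\mu_0^{v+1}}=\frac{\mu_i^v}{\mu_0^v}\cdot\frac{(a^{\mathrm T}B_ia)^{1/2}}{\|a\|_2},\qquad a=a(\mu^v).\tag{23}$$

*3) The last kernel is needed:* In $\mu^\circ$, replace the weight $\mu_0^\circ$ on $B_0$ by the weight $\mu_0^\circ/(1+\gamma)$ on $B_n$. The resulting matrix still maps $a^\circ$ to $e_1$. After normalizing the weights, we get

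$$S^\star\le\Big(1-\frac{\gamma\mu_0^\circ}{1+\gamma}\Big)F^\circ\le(1-\gamma/4)F^\circ .$$

Now suppose $\mu_n\le L^{-2}$, and let $\mu'$ be obtained by moving this weight to $B_0$. Then $B(\mu)\preceq(1+8\gamma L^{-2})B(\mu')$, so $F(\mu)\ge(1-8\gamma L^{-2})F^\circ$. Hence

$$\mu_n\le L^{-2}\quad\Longrightarrow\quad F(\mu)-S^\star>\gamma F^\circ/5\ge\epsilon S^\star.\tag{24}$$

*4) Waiting kernels lose weight:* Suppose $\mu_j\le L^{-2}$ and $\mu_n\le L^{-2}$ for some $1\le j\le n/100$. Let $a=a(\mu)$, and let $a'$ be $a$ with its first $j$ coordinates set to zero. Then $a'^{\mathrm T}B(\mu)a=0$. Only $B_j$ and $B_n$ couple the first $j$ coordinates to the others, so

$$\tfrac18\|a'\|_2^2\le-a'^{\mathrm T}B(\mu)(a-a')\le(L\mu_j+2\mu_n)\|a'\|_2\|a\|_2 .$$

Thus $\|a'\|_2\le16\|a\|_2/L$. For $j<i<n$, this gives

$$a^{\mathrm T}B_ia\le(1/8+512/L)\|a\|_2^2\le\|a\|_2^2/4 .$$

Moreover, $|\hat a^{\mathrm T}a|\le(\sqrt{4j/n}+16/L)\|a\|_2\le\|a\|_2/4$, so $a^{\mathrm T}B_na\le\|a\|_2^2/4$ as well. The factor in (23) is therefore at most $1/2$ for every $i>j$.

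*5) Accumulation of the delays:* For $i\ge1$, define the depth $h_i^v=\log_2\big(\mu_0^v/(L^2\mu_i^v)\big)$. A non-negative depth implies $\mu_i^v\le L^{-2}$. All initial depths equal $\log_2((M-n)/L^2)\ge\frac12\log_2M$.

By (23), one update lowers any depth by at most $\ell=\log_2L$, and lowers $h_n$ by at most $\gamma$. By the previous step, if $h_j\ge0$ and $h_n\ge0$ for some $1\le j\le n/100$, the update raises every $h_i$ with $i>j$ by at least $1$.

Suppose that, at some iteration, $h_i\ge Y>0$ for all $i\ge j$, where $j\le n/100$. Then $h_j$ and $h_n$ are non-negative before each of the next $\lceil Y/\ell\rceil$ updates. After these updates, $h_i\ge Y(1+1/\ell)$ for all $i>j$.

Applying this for $j=1,\dots,n/100$, the depth $h_n$ stays non-negative and reaches at least

$$Y_\star=\tfrac12(1+1/\ell)^{n/100}\log_2M .$$

It then stays non-negative for at least $\lfloor Y_\star/\gamma\rfloor$ further updates. By (4) and (24), $S(f^v)-S^\star>\epsilon S^\star$ for all $v\le Y_\star/\gamma$. Since $n/\ell$ has order $\kappa^{1/3}/\log\kappa$, we have $Y_\star/\gamma\ge\exp(\kappa^{1/4})(\log M)/\epsilon$ for large $\kappa$. This proves Proposition 5. ∎
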